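# Hidden Rings in Redundancy-Free Message Passing for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Redundancy-Free Graph Neural Network (RFGNN) encodes a node by a tree of paths, whereas the Weisfeiler-Lehman (1-WL) test uses a tree of walks. Its main theorem asserts that RFGNN is strictly more powerful than 1-WL. However, this theorem has no proof, simple or otherwise, because it is false. Its node-level form was already known to fail, and we show that its graph-level form fails too. We then repair it by giving each tree node one extra feature. Our elementary analysis establishes that: (1) two connected 16-node graphs are separated by 1-WL but by no RFGNN of any height; (2) on graphs with no cycle shorter than $g$, RFGNN is equivalent to 1-WL up to height $g$ and incomparable with it above height $g$; and (3) with the extra feature, the theorem holds on all graphs, with no loss in height, by a single induction.

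## 1 Introduction

Message passing Graph Neural Networks (GNNs) describe a node by its WL-subtree, the tree of all short walks from that node. RFGNN [1] uses the smaller Truncated ePath Tree (TPT), which keeps only simple paths and cycles through the root. A graph is then described by the forest of its TPTs. The main theorem of [1] has three parts:

- **(A)** If two nodes have different height-$k$ WL-subtrees, they have different height-$k$ TPTs [1, Lemma 5].
- **(B)** The converse fails for some pair of nodes [1, Lemma 6].
- **(C)** Consequently, an RFGNN with injective aggregators and enough layers is strictly more powerful than 1-WL at separating graphs.

Our aim was a simpler proof of this theorem. **That aim cannot be met for the statement as given, since (A) and (C) are false.** Bause et al. [2] refuted (A). A counterexample to (A) does not by itself refute (C), because a ring that one root overlooks can still be seen from a root on that ring. We show that even all roots together can miss a difference that 1-WL detects.

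The cause is that a TPT drops an edge leading back into the current path and keeps no record of where it led. We store that record as a *mark* on the tree node. Every neighbor of the last node of a path then appears either as a child or as an ancestor named in the mark, so 1-WL can be run inside the tree. This observation is the whole proof of the repaired theorem.

Our contributions are the following. 1) We disprove (C), for all heights and all parameters at once. 2) We determine exactly, in terms of the shortest cycle allowed, the heights at which (A) holds for the original model. 3) We prove (A), (B) and (C) for marked TPTs, with arbitrary node and edge features. The proofs are self-contained and use no lemma of [1].

Section 2 fixes the notation. Section 3 treats the original model and Section 4 the marked one. Section 5 discusses earlier work, and Section 6 concludes. Complete proofs are in the Appendix.

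## 2 Preliminaries

Graphs are finite, simple and undirected, with node features $\mathbf{x}_v$ and edge features $\mathbf{e}_{v,w}=\mathbf{e}_{w,v}$. A graph is *plain* if these features are constant. Isomorphisms of rooted trees preserve the root and all features. Double braces denote multisets.

**Weisfeiler-Lehman test and WL-subtree.** The height-$t$ WL-subtree of $v$ is the tree of all walks from $v$ of length at most $t$. Its isomorphism type $W^t(v)$ is given by

$$W^0(v)=\mathbf{x}_v,\qquad W^{t+1}(v)=\Big(\mathbf{x}_v,\ \{\!\{(\mathbf{e}_{v,w},W^t(w))\mid w\in\mathcal N(v)\}\!\}\Big).\tag{1}$$

By truncation, $W^t(v)$ determines $W^s(v)$ for $s\le t$, so it carries the same information as the 1-WL colour after $t$ rounds. Two graphs are *separated by $t$ rounds of 1-WL* if their multisets of values $W^t(v)$ differ.

**Extended paths and their trees.** For a walk $p=(p_0,\dots,p_l)$, write $|p|=l$ and $\mathrm{end}(p)=p_l$. The next two notions are those of [1].

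**Definition 1** (Epath). *An epath is a walk $(p_0,\dots,p_l)$ that is either* open, *meaning that its nodes are distinct, or* closed, *meaning that $l\ge3$ and its only repetition is $p_l=p_0$.*

**Definition 2** (TPT and TPF). *The nodes of $\mathtt{TPT}^k_{(G,u)}$ are the epaths from $u$ of length at most $k$. The parent of $p$ is obtained by deleting its last entry. The node $p$ carries $\mathbf{x}_{\mathrm{end}(p)}$, and the edge to its parent carries the feature of the last edge of $p$. The forest $\mathtt{TPF}^k_G$ is the multiset of isomorphism types of these trees over all $u\in\mathcal V(G)$.*

**RFGNN.** The network evaluates each TPT from the leaves upward and pools the roots:

$$\mathbf h_p=\psi^{(|p|)}\Big(\mathbf{x}_{\mathrm{end}(p)},\ \cup_{q\text{ child of }p}\ \phi^{(|p|)}(\mathbf e_{p,q},\mathbf h_q)\Big),\qquad \mathbf h_G=\chi\big(\{\!\{\mathbf h_{(u)}\mid u\in\mathcal V(G)\}\!\}\big),\tag{2}$$

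where $\cup$ is a function of multisets. By induction from the leaves, $\mathbf h_p$ depends only on the level of $p$ and the type of the subtree at $p$. If the functions in Equation 2 are injective, as [1] assumes for its theorem, the same induction recovers that type from $\mathbf h_p$ and the level. Hence equal forests give equal outputs in every RFGNN, and different forests give different outputs in an injective one.

## 3 Hidden Rings and Practical Implications

We first construct the counterexample and then locate the height at which the theorem breaks.

### 3.1 Hidden Rings in the Computational Graph

**Definition 3** (Gadget chain). *Fix $g\ge3$. The gadget $R$ is a cycle of length $g$ with one node chosen as its hub. The gadget $L$ is a hub with two legs, each a path of length $g-1$. For a word $S\in\{R,L\}^4$, the plain graph $G_S$ consists of disjoint gadgets $S_1,\dots,S_4$ with hubs $a_1,\dots,a_4$, together with the edges $a_1a_2$, $a_2a_3$ and $a_3a_4$.*

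```
                o   o   o   o              o   o           o   o
                |   |   |   |              |   |           |   |
o---o   o---o   o   o   o   o      o---o   o   o   o---o   o   o
 \ /     \ /     \ /     \ /        \ /     \ /     \ /     \ /
  *-------*-------*-------*          *-------*-------*-------*
          (a) RRLL                           (b) RLRL
```

Figure 1: The counterexample for $g=3$. Stars are hubs.

A path that enters a ring from outside must stop before it returns to the hub, so it sees the ring as two legs.

**Lemma 1.** *Changing the $i$-th letter of $S$ does not change the type of the TPT, at any height, of a node outside the $i$-th gadget.*

Each root therefore learns the letter of its own gadget only, while 1-WL also learns which letters are adjacent.

**Theorem 1.** *The connected graphs $G_{RRLL}$ and $G_{RLRL}$ have the same TPF at every height, but $g+1$ rounds of 1-WL separate them. Hence (C) is false, and (A) is false for every $k\ge4$.*

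### 3.2 Short Rings Cause the Failure

**Theorem 2.** *Let $g\ge3$, and consider the graphs with no cycle shorter than $g$.*

1. *If $k\le g$, two nodes have isomorphic height-$k$ TPTs if and only if they have isomorphic height-$k$ WL-subtrees.*
2. *If $k>g$, the height-$k$ TPF and $k$ rounds of 1-WL each separate a pair of these graphs that the other does not.*

The case $g=3$ covers all graphs. Thus **there is no height at which (A) and (B) both hold**. In particular, at height 3, which is used in the experiments of [1], an injective RFGNN has exactly the separating power of three rounds of 1-WL.

## 4 Marked Redundancy-Free Graph Neural Network

We now restore the missing information without adding a node or an edge to any tree.

### 4.1 The Marked RFGNN Framework

**Definition 4** (Marked TPT). *The mark of an open epath $p=(p_0,\dots,p_l)$ is*

$$m(p)=\{(i,\mathbf e_{p_i,p_l})\mid 0\le i<l,\ p_i\in\mathcal N(p_l)\}.$$

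*The mark of a closed epath is a special symbol $\bot$. The marked TPT is the TPT in which each node $p$ carries $(\mathbf x_{\mathrm{end}(p)},m(p))$. A marked RFGNN applies Equation 2 to marked TPTs.*

**Symmetries.** Marks refer to levels and not to node names. Relabeling the graph therefore leaves the marked forest and the output unchanged.

**Memory consumption.** Without edge features, a mark takes $k+1$ bits. Otherwise it also holds at most $k$ edge features. The network still makes one bottom-up pass along the same message flows.

### 4.2 The Expressive Power of Marked RFGNN

**Theorem 3.**

1. *For every $k\ge0$, all graphs $G,H$, and all nodes $u\in\mathcal V(G)$ and $v\in\mathcal V(H)$: if $W^k(u)\ne W^k(v)$, then the height-$k$ marked TPTs of $u$ and $v$ are non-isomorphic.*
2. *There are two connected plain six-node graphs whose nodes all have the same WL-subtree at each height, but whose marked forests have no tree in common at any height $k\ge2$.*

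*Consequently, for every $k\ge2$, an injective marked RFGNN of height $k$ separates every pair of graphs that $k$ rounds of 1-WL separate, and also a pair that no number of rounds separates.*

These are statements (A), (B) and (C), with marked TPTs in place of TPTs.

### 4.3 Understanding the Marks

One might hope that it suffices to count the dropped edges, for example by using degrees as features. This does not restore (A).

**Lemma 2.** *There are two nodes, in graphs with node features, whose height-5 WL-subtrees differ but whose height-5 TPTs are isomorphic even when each tree node $p$ also carries $\deg(\mathrm{end}(p))$ and $|m(p)|$.*

## 5 Related Work

**Path based GNNs.** The closest work is that of Bause et al. [2], who exhibit two nodes that WL-subtrees separate and TPTs do not, and who list RFGNN as incomparable with 1-WL. The refutation of (A) is theirs. We know of no earlier example in which the whole forests agree at all heights.

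Michel et al. [3, Theorem 3.3] state the analogue of (A) for trees of all simple paths. The isomorphisms in our proof of Theorem 1 preserve openness, so Figure 1 also refutes that statement and its graph-level consequence. It does not affect their separate result on recursively annotated paths, or the iterated refinement of Graziani et al. [4]. Both pass information between roots over several rounds, whereas Theorem 3 uses one pass over one tree.

**Path trees and walk features.** The tree of simple paths goes back to Godsil [5], and our gadget $L$ is the path tree of $R$. Exchanging limbs that an invariant cannot tell apart is the method of Schwenk [6] for cospectral trees. Weitz [7] annotates the places where a self-avoiding walk closes a cycle. Our mark is not a new feature: it is the local adjacency encoding that CRaWl [8] uses along random walks, extended by edge features. What we add is that on a TPT it suffices to recover the WL-subtree of the same height.

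**Coverings.** Transporting colour refinement along a local bijection is standard for coverings [9] and fibrations [10], and our proof of Theorem 3 applies that idea. For plain graphs, the equivalence of non-backtracking trees and 1-WL colours is Lemma 2.6 of Krebs and Verbitsky [11]. We reprove it with features as part of Theorem 2.

## 6 Conclusions

RFGNN as originally defined is not strictly more powerful than 1-WL. The two are equivalent up to height 3 and incomparable from height 4 on, for graphs as well as for nodes. Once each tree node records which ancestors it is adjacent to, the intended theorem holds and follows from one induction.

## References

[1] R. Chen, S. Zhang, L. H. U, and Y. Li. Redundancy-free message passing for graph neural networks. In *NeurIPS*, 2022. Definitions and numbering follow the main text of the submitted version.

[2] F. Bause, S. Moustafa, J. Langguth, W. N. Gansterer, and N. M. Kriege. On the two sides of redundancy in graph neural networks. arXiv:2310.04190.

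[3] G. Michel, G. Nikolentzos, J. Lutzeyer, and M. Vazirgiannis. Path neural networks: Expressive and accurate graph neural networks. In *ICML*, 2023.

[4] C. Graziani, T. Drucks, F. Jogl, M. Bianchini, F. Scarselli, and T. Gärtner. The expressive power of path-based graph neural networks. In *ICML*, 2024.

[5] C. D. Godsil. Matchings and walks in graphs. *Journal of Graph Theory*, 5:285–297, 1981.

[6] A. J. Schwenk. Almost all trees are cospectral. In *New Directions in the Theory of Graphs*, 1973.

[7] D. Weitz. Counting independent sets up to the tree threshold. In *STOC*, 2006.

[8] J. Tönshoff, M. Ritzert, H. Wolf, and M. Grohe. Walking out of the Weisfeiler Leman hierarchy: Graph learning beyond message passing. arXiv:2102.08786.

[9] D. Angluin. Local and global properties in networks of processors. In *STOC*, 1980.

[10] P. Boldi and S. Vigna. Fibrations of graphs. *Discrete Mathematics*, 243:21–66, 2002.

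[11] A. Krebs and O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: Lower bounds for the depth. arXiv:1407.3175.

## Appendix

### A.1 Proof of Lemma 1

Let $u$ lie outside the $i$-th gadget. An epath from $u$ can reach a non-hub node of this gadget only through $a_i$. It cannot visit $a_i$ again, since $a_i\ne u$. It therefore ends inside the gadget, after choosing one of two directions at $a_i$ and taking $j$ steps, with $1\le j\le g-1$.

All these choices are available in both $R$ and $L$. Match the epaths that have the same part up to $a_i$, the same direction and the same $j$, and match every other epath with itself. This bijection preserves lengths, parents and openness, so it is an isomorphism at every height. ∎

### A.2 Proof of Theorem 1

**The forests agree.** Fix $k$. By Lemma 1, the multiset of height-$k$ TPTs rooted in the $i$-th gadget depends only on $i$ and $S_i$. Call it $F_i(S_i)$. Reversing the chain shows that $F_2(X)=F_3(X)$ for $X\in\{R,L\}$. Hence

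$$\begin{aligned}\mathtt{TPF}^k_{G_{RRLL}}&=F_1(R)\uplus F_2(R)\uplus F_3(L)\uplus F_4(L)\\&=F_1(R)\uplus F_3(R)\uplus F_2(L)\uplus F_4(L)=\mathtt{TPF}^k_{G_{RLRL}}.\end{aligned}$$

**1-WL separates the graphs.** Call a node of degree 1 a *tip*. The tips are exactly the ends of the legs. Call $v$ *mixed* if it has a walk of length $g-1$ to a tip and a walk of length $g$ to a tip. This property is determined by $W^{g+1}(v)$, which shows the degree at the end of every walk of length at most $g$.

In $G_{RRLL}$ the hub $a_4$ is mixed, through its own legs and those of $a_3$.

In $G_{RLRL}$, a mixed node would give a walk of length $2g-1$ from a tip to a tip. Every tip is at distance at least $g$ from $a_1$ and from $a_3$. The walk therefore avoids both and stays in one $L$ gadget. That gadget is a path of even length whose ends are its tips, so every tip-to-tip walk in it has even length. Thus no node of $G_{RLRL}$ is mixed.

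Finally, take $g=3$. The two graphs refute (C). Their nodes $a_4$ have isomorphic TPTs by Lemma 1, and so refute (A) for every $k\ge4$. ∎

### A.3 Proof of Theorem 2

**Part 1.** Every epath is non-backtracking, that is, $p_{i+2}\ne p_i$ for all $i$. Conversely, suppose a non-backtracking walk of length $l\le k$ has a repetition $p_i=p_j$, chosen with $j-i>0$ minimal. This segment is a cycle, so $j-i\ge g\ge l$. The segment is then the whole walk, which is a closed epath. So $T=\mathtt{TPT}^k_{(G,u)}$ is the tree of non-backtracking walks.

It follows that, for $|p|<k$, the map $\mathrm{end}$ sends the neighbors of $p$ in $T$ bijectively to $\mathcal N(\mathrm{end}(p))$, preserving node and edge features. By induction on $t$, Equation 1 evaluated in $T$ gives $W^t(p)=W^t(\mathrm{end}(p))$ whenever $|p|+t\le k$. Hence $T$ determines $W^k(u)$.

Conversely, suppose $W^k(u)=W^k(v)$. Starting with the roots, we match the two TPTs level by level, so that matched edges have equal features and matched nodes $p,p'$ satisfy

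$$W^{k-|p|}(\mathrm{end}(p))=W^{k-|p|}(\mathrm{end}(p')).$$

Let $p,p'$ be matched, with $t=k-|p|-1\ge0$. By Equation 1, the neighbors $w$ of their ends give equal multisets of pairs $(\mathbf e,W^t(w))$. If $p,p'$ have parents, the parents contribute equal pairs: the parent edges are matched, and the ends of the parents agree in $W^{t+2}$ and hence in $W^t$. Remove this pair once from each multiset. The remaining pairs belong to the children, which can therefore be matched as required. The resulting matching is an isomorphism.

**Part 2.** Theorem 1 gives a pair that only 1-WL separates. For the other direction, compare the plain cycle $C_{2g}$ with two disjoint copies of $C_g$. Both are 2-regular on $2g$ nodes, so 1-WL never separates them. For $k>g$, the TPTs of the first graph reach level $g+1$, while those of the second stop at level $g$. ∎

### A.4 Proof of Theorem 3

**Part 1.** We compute $W^k(u)$ from the marked tree. For an open node $p$ with $|p|<k$, define its *links* to be the following pairs $(\mathbf e,q)$:

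- each open child $q$ of $p$, with the feature $\mathbf e$ of the tree edge;
- for each $(i,\mathbf e)\in m(p)$, the ancestor $q$ of $p$ at level $i$.

Links can be read from the marked tree alone, and they lead to open nodes of level at most $|p|+1$.

A neighbor of $\mathrm{end}(p)$ that is not on $p$ is the end of exactly one open child. A neighbor that is on $p$ is the end of exactly one ancestor named in $m(p)$. So the links of $p$ correspond bijectively to the edges at $\mathrm{end}(p)$, and Equation 1 becomes

$$W^{t+1}(\mathrm{end}(p))=\Big(\mathbf x_{\mathrm{end}(p)},\ \{\!\{(\mathbf e,W^t(\mathrm{end}(q)))\mid(\mathbf e,q)\text{ is a link of }p\}\!\}\Big).$$

The value $W^0(\mathrm{end}(p))$ is stored at $p$. By induction on $t$, this formula computes $W^t(\mathrm{end}(p))$ from the marked tree for every open $p$ with $|p|+t\le k$. Taking $p=(u)$ and $t=k$ gives $W^k(u)$.

**Part 2.** Take the triangular prism and $K_{3,3}$. Both are 3-regular on six nodes, so for each $t$ all values $W^t$ agree. Every node of the prism lies on a triangle, so its marked tree has a level-2 node whose mark names level 0. No marked tree of the triangle-free graph $K_{3,3}$ has such a node.

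**The network.** By Part 1, the marked forest determines the multiset of values $W^k(u)$. As shown in Section 2, the output of an injective network determines the forest it is applied to. The network therefore separates every pair that $k$ rounds of 1-WL separate, as well as the pair in Part 2. ∎

### A.5 Proof of Lemma 2

Join a node $a$ to three nodes $u,b_1,b_2$. For $j=1,2$, add a 4-cycle $Y_j$, and join two of its nodes to $b_j$ and the other two to $a$. Choose the two neighbors of $b_1$ adjacent in $Y_1$, and the two neighbors of $b_2$ opposite in $Y_2$. Attach a pendant path of length 3 to each $b_j$. Colour $b_1,b_2$ blue and all other nodes white. Obtain $H_j$ from this graph by recolouring red the far end of the pendant path at $b_j$. The root is $u$, which has degree 1, so all its epaths are open.

**The TPTs agree.** Ignore the red colour for the moment. Below $(u,a,b_j)$, an epath either follows the pendant path, or enters $Y_j$ at one of two nodes and runs around it in one of two directions. It cannot leave $Y_j$, since each node of $Y_j$ has exactly one outside neighbor, $a$ or $b_j$, and both are already visited. The subtrees at $(u,a,b_1)$ and $(u,a,b_2)$ are therefore isomorphic, including degrees and mark sizes.

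In $H_j$, exactly one walk from $u$ of length at most 5 reaches the red node, and it is the path through $(u,a,b_j)$. Exchanging the two subtrees thus maps the height-5 tree of $H_1$ onto that of $H_2$, colours included.

**The WL-subtrees differ.** The height-5 WL-subtree of $u$ in $H_j$ has a unique red node, and the subtree at its level-2 ancestor has type $W^3(b_j)$. No walk of length 3 joins $b_1$ to $b_2$. So this subtree has a blue node at level 3 exactly when $b_j$ lies on a triangle, which is true for $j=1$ and false for $j=2$. ∎
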